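# One Switch Suffices for Markov Decision Processes with Multiple Long-run Average Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Markov decision processes (MDPs) with several long-run average objectives. The main theorem of Chatterjee's 2007 report asserts that memoryless strategies approximate every Pareto-optimal point. As Brázdil et al. observed, this is false, so it cannot be proved as stated. The known correction is that every Pareto-optimal point is attained exactly by a strategy that switches once between two memoryless strategies. We give a short, self-contained proof of the corrected theorem for all finite MDPs. It uses no discounting, no end components, no ergodic theorem and no result on single-objective MDPs. We then determine exactly the MDPs for which the original claim holds, and recover polynomial-time algorithms for realizability and for approximating the Pareto curve.

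## 1 Introduction

In a Markov decision process (MDP), a controller repeatedly picks an action, collects a reward and moves to a random next state [14]. When there are several rewards, such as throughput and energy saved, improving one long-run average may worsen another. The best compromises form the *Pareto curve*. Two basic questions are how simple the strategies on this curve can be, and how quickly they can be found.

Chatterjee [5, Theorem 2] claimed that randomized memoryless strategies come within any $\varepsilon>0$ of every Pareto-optimal point. Brázdil, Brožek, Chatterjee, Forejt and Kučera [4] refuted this claim. They showed that one bit of memory, updated at random, is enough even for $\varepsilon=0$. It is this corrected theorem that we prove.

**Our results.**

1. We prove in two short lemmas that every strategy is dominated by a *two-phase* strategy, which follows one memoryless strategy up to a random time and another afterwards (Theorem 1). The statement is known, and our contribution is the short route to it.
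2. We show that the claim of [5] holds in an MDP, for all rewards and initial states, if and only if memoryless strategies have all their recurrent states in the bottom strongly connected components of the MDP (Theorem 2). We have not seen this equivalence stated before.
3. The same two lemmas give the polynomial-time algorithms of [4], in place of the NP and polynomial-space bounds stated in [5] (Theorem 3).

The closest earlier works are [4, 10, 11]. The linear system we use is that of Hordijk and Kallenberg [10]. The classical proof that it captures all strategies first reduces to pure memoryless strategies, by separation and the single-objective optimality theorem [7]. It then builds a solution from the limiting and deviation matrices of a Markov chain. The proof in [4] instead decomposes the MDP into maximal end components, steers the play into them with a reachability program based on [9], and realizes the required frequencies inside each. It is remarked in [6] that the constraints on end components could be dropped, but they are kept there as more convenient for the proofs.

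Our proof needs none of these steps. One telescoping identity gives both equations of the system. The strategy built from a solution switches in an exactly stationary distribution, so its value is immediate.

The ingredients have precedents. Telescoping into the closure of a cone appears for compact state spaces in [2, 3], and we use the fact that for a finite MDP the cone is already closed. The switching construction is due to Krass and Vrieze [11] (we rely on the account in [1]), and we claim no novelty for it. Its coin is the local stopping rule of Lovász and Winkler [12], and we verify it by a standard count of expected visits (compare [9]). Theorem 2 combines the counterexample of [4] with a perturbation familiar from communicating MDPs [15]. Memoryless strategies that settle in bottom components are also studied in [1].

## 2 MDPs with Several Long-run Average Objectives

**MDPs and strategies.** An MDP $G=(S,A,p)$ has finite non-empty sets $S$ of states and $A$ of actions. Action $a$ leads from $u$ to $v$ with probability $p(u,a)(v)$. A *strategy* chooses each action using the history and private coin tosses. It is *memoryless* if at state $u$ it always draws the action afresh from a fixed distribution $\pi(u)$.

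We fix an initial state $s$, as in Lemma 2 of [5], and write $\alpha$ for the point mass at $s$. The state and action at stage $t\ge0$ are $X_t$ and $\theta_t$.

**Two-phase strategies.** A *two-phase* strategy $(\pi,q,\pi')$ consists of memoryless strategies $\pi,\pi'$ and a function $q:S\to[0,1]$. At each stage of the first phase it tosses a coin that shows heads with probability $q(X_t)$. On tails it plays $\pi$ for this stage. On heads it enters the second phase, and plays $\pi'$ at this and all later stages.

**Values and Pareto optimality.** For a reward function $r:S\times A\to\mathbb R$, let
$$\mathit{Val}^\sigma(r,s)=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\sigma_s[r(X_t,\theta_t)].$$
For $\boldsymbol r=(r_1,\dots,r_k)$, the vector of these values is $\mathit{Val}^\sigma(\boldsymbol r,s)$. Vectors are ordered coordinatewise. A strategy is *Pareto-optimal* if its value vector is maximal among all value vectors.

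A family of strategies *suffices for $\varepsilon$-Pareto optimality* if, for every Pareto-optimal $\sigma$ and every $\varepsilon>0$, it contains a $\sigma'$ with $\mathit{Val}^\sigma(r_j,s)\le \mathit{Val}^{\sigma'}(r_j,s)+\varepsilon$ for all $j$. It *suffices for Pareto optimality* if this holds with $\varepsilon=0$.

**Flows.** For $z\in\mathbb R^{S\times A}$, put $r\cdot z=\sum_{u,a}r(u,a)z(u,a)$, and define row vectors in $\mathbb R^S$ by
$$\bar z(u)=\sum_a z(u,a),\qquad (zP)(v)=\sum_{u,a}z(u,a)\,p(u,a)(v),\qquad Dz=\bar z-zP .$$
Thus $Dz$ is outflow minus inflow, and its coordinates sum to $0$.

For $z\ge0$, let $\pi_z$ be the memoryless strategy that plays $a$ at $u$ with probability $z(u,a)/\bar z(u)$, and plays uniformly if $\bar z(u)=0$. In both cases
$$\bar z(u)\,\pi_z(u)(a)=z(u,a).\tag{1}$$

Under any strategy, the laws $\mu_t$ of $(X_t,\theta_t)$ satisfy
$$\bar\mu_0=\alpha,\qquad \bar\mu_{t+1}=\mu_tP.\tag{2}$$
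A *frequency vector* of the strategy is a limit point of the averages $x_T=\frac1T\sum_{t<T}\mu_t$. One exists by compactness.

Strategies in [5] see only the sequence of states, but they yield the same value vectors as ours. Indeed, by (1), (2) and induction, playing $\pi_{\mu_t}$ at stage $t$ reproduces all the laws $\mu_t$, as observed by Derman and Strauch [8].

## 3 Two-phase Strategies Suffice for Pareto Optimality

We first recall why the statement of [5] must be changed. We then prove the corrected theorem, and finally return to memoryless strategies.

*Example 1 (after [4]).* Take two states $s,s'$ and two actions $a,b$. At $s$, action $a$ stays and action $b$ moves to $s'$. The state $s'$ is absorbing. The reward vector is $(1,0)$ at $s$ and $(0,1)$ at $s'$.

Playing $b$ with probability $\frac12$ at stage $0$, and $a$ ever after, has value $(\frac12,\frac12)$. This is Pareto-optimal because $r_1+r_2=1$. A memoryless strategy has value $(1,0)$ if it never plays $b$ at $s$, and $(0,1)$ otherwise. Hence Theorem 2 and Lemma 2 of [5] fail for every $\varepsilon<\frac12$. ∎

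The faulty step in [5] bounds the $\beta$-discounted value of a memoryless strategy by its long-run average. The Hardy–Littlewood inequality gives this only as $\beta\to1$ with the strategy fixed, whereas the strategy there depends on $\beta$. In Example 1, playing $b$ with probability $1-\beta$ gives $r_1$ the normalized discounted value $1/(1+\beta)$ and the long-run average $0$.

**The linear system.** We use the following constraints on $x,y\in\mathbb R^{S\times A}$:
$$x\ge0,\qquad y\ge0,\qquad Dx=0,\qquad Dy=\alpha-\bar x.\tag{L}$$
Summing the last equation over $S$ shows that $x$ is a probability distribution. Informally, $x$ is a stationary flow, and $y$ carries the initial mass $\alpha$ to $\bar x$.

**Lemma 1.** *For every frequency vector $x$ of any strategy, there is a $y$ such that $(x,y)$ solves (L).*

*Proof.* By (2) we have $D\mu_t=\bar\mu_t-\bar\mu_{t+1}$, so
$$D(\mu_0+\dots+\mu_{t-1})=\alpha-\bar\mu_t\qquad(t\ge0).\tag{3}$$
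Hence $Dx_T=(\alpha-\bar\mu_T)/T\to0$, which gives $Dx=0$.

Identity (3) also places every $\alpha-\bar\mu_t$ in the cone $K=\{Dy: y\ge0\}$. Since $K$ is convex, it contains the averages $\alpha-\bar x_T$. Since $K$ is finitely generated, it is closed, and so it contains $\alpha-\bar x$. ∎

For completeness, here is the usual reason that $K$ is closed. Write a point of $K$ as $Dy$ with $y\ge0$ of minimal support. The columns of $D$ on this support are independent, for otherwise we could move $y$ along a dependency until a coordinate vanishes. So $K$ is a finite union of images of closed orthants under injective linear maps, and each such image is closed.

**Lemma 2.** *Let $(x,y)$ solve (L). Put $m=\bar x+\bar y$ and $q(u)=\bar x(u)/m(u)$, with $0/0=0$. Then the two-phase strategy $\sigma'=(\pi_y,q,\pi_x)$ has $\mathit{Val}^{\sigma'}(r,s)=r\cdot x$ for every reward function $r$.*

*Proof.* Let $\tau\le\infty$ be the stage of the switch. We first show that $\mathbb E[\tau]<\infty$ and that $X_\tau$ has law $\bar x$. Let
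$$Q(u,v)=(1-q(u))\sum_a\pi_y(u)(a)\,p(u,a)(v)$$
be the probability of tossing tails at $u$ and then moving to $v$. Since $m(u)(1-q(u))=\bar y(u)$, equation (1) gives $mQ=yP$. The last equation of (L) therefore reads $m=\alpha+mQ$. Iterating gives $m=\sum_{t<T}\alpha Q^t+mQ^T$ for every $T$. As $mQ^T\ge0$,
$$n(u):=\sum_{t\ge0}\Pr(\tau\ge t,\ X_t=u)=\sum_{t\ge0}(\alpha Q^t)(u)\le m(u).$$
Summing over $u$ shows that $\mathbb E[\tau]<\infty$. Moreover,
$$\Pr(X_\tau=u)=n(u)q(u)\le m(u)q(u)=\bar x(u).$$
Both sides sum to $1$ over $u$, so equality holds for every $u$.

From stage $\tau$ on, the strategy plays $\pi_x$. If $X_{\tau+t}$ has law $\bar x$, then $(X_{\tau+t},\theta_{\tau+t})$ has law $x$ by (1), and $X_{\tau+t+1}$ has law $xP=\bar x$. By induction, the $T$ stages starting at $\tau$ have expected total reward $T\,(r\cdot x)$. On each play, their total reward differs from that of the first $T$ stages by at most $2\tau\max|r|$. Thus
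$$\Big|\frac1T\sum_{t<T}\mathbb E[r(X_t,\theta_t)]-r\cdot x\Big|\le\frac{2\,\mathbb E[\tau]\max|r|}{T}\longrightarrow0.\qquad∎$$

**Theorem 1.** *For every MDP, initial state $s$ and strategy $\sigma$, there is a two-phase strategy $\sigma'$ such that $\mathit{Val}^\sigma(r,s)\le\mathit{Val}^{\sigma'}(r,s)$ for all reward functions $r$ simultaneously. In particular, two-phase strategies suffice for Pareto optimality.*

*Proof.* Take a frequency vector $x$ of $\sigma$, then $y$ from Lemma 1 and $\sigma'$ from Lemma 2. A lower limit is at most any limit point, so
$$\mathit{Val}^\sigma(r,s)=\liminf_{T\to\infty} r\cdot x_T\le r\cdot x=\mathit{Val}^{\sigma'}(r,s).\qquad∎$$

This completes the proof of the main result. The rest of the paper draws consequences from it.

*Remark.* The payoff in [4] is the expectation of the lower limit of the averages. By Fatou's lemma it is at most $\mathit{Val}$. A two-phase strategy induces a finite Markov chain, so its averages converge almost surely and the two payoffs agree. Theorem 1 therefore holds for that payoff too, which is statement A.1 of [4].

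**Corollary 1.** *The set $V=\{(r_1\cdot x,\dots,r_k\cdot x):(x,y)\text{ solves (L)}\}$ is compact and convex. The Pareto-optimal value vectors are its maximal points, and every value vector lies below one of them.*

*Proof.* The set $V$ is a bounded linear image of a polyhedron, hence a polytope. Its points are value vectors by Lemma 2, and every value vector $v$ lies below one of them by the proof of Theorem 1. So $V$ and the set of value vectors have the same maximal points. To find one above $v$, maximize the sum of coordinates over $\{w\in V:w\ge v\}$. ∎

**Memoryless strategies.** The graph of $G$ has an edge from $u$ to $v$ if $p(u,a)(v)>0$ for some $a$. A *bottom component* is a strongly connected component that no edge leaves. We use three textbook facts on finite Markov chains [14, Appendix A]:

- A stationary distribution vanishes on transient states.
- The initial state has positive long-run frequency if and only if it is recurrent.
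- An irreducible chain has a unique stationary distribution. It is positive and gives the long-run frequencies from every initial state.

**Theorem 2.** *For an MDP $G$, the following are equivalent.*

1. *Every state that is recurrent under some memoryless strategy lies in a bottom component of $G$.*
2. *For all initial states and all tuples of reward functions, memoryless strategies suffice for $\varepsilon$-Pareto optimality.*

*Proof.* (1 ⇒ 2). Given $s$ and $\sigma$, take $x,y,\sigma'$ as in the proof of Theorem 1. Since $\bar x$ is stationary under $\pi_x$, it vanishes outside the union $B$ of the bottom components.

For a bottom component $C$, let $x_C$ equal $x$ on $C\times A$ and $0$ elsewhere, and let $\lambda_C$ be its total mass. No edge leaves a bottom component, so $Dx_C=0$. Let $w_C$ be the stationary state-action distribution on $C$ under uniformly random actions. It is positive on $C\times A$, and $Dw_C=0$. For $\delta>0$, put
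$$z_C=\frac{x_C+\delta w_C}{\lambda_C+\delta}.$$
Let $\pi$ be the memoryless strategy that plays $\pi_{z_C}$ on each $C$ and $\pi_y$ outside $B$. On $C$ it uses every action, so it induces there an irreducible chain, whose stationary distribution is $\bar z_C$.

Since $q=0$ outside $B$, the strategies $\pi$ and $\sigma'$ agree until $B$ is entered. Under $\sigma'$, the state $X_\tau$ has law $\bar x$, and a bottom component is never left. So both strategies enter $C$ with probability $\lambda_C$. Therefore, for each $j$, as $\delta\to0$,
$$\mathit{Val}^\pi(r_j,s)=\sum_C\lambda_C\,(r_j\cdot z_C)\longrightarrow\sum_C r_j\cdot x_C=r_j\cdot x\ge\mathit{Val}^\sigma(r_j,s).$$

(2 ⇒ 1). Suppose that $s$ is recurrent under a memoryless strategy $\pi$ but lies in no bottom component. Start at $s$, and choose a bottom component $C$ reachable from it. Let $r_1$ and $r_2$ be the indicators of being at $s$ and of being in $C$.

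Choosing between $\pi$ and the uniformly random strategy by one initial fair coin makes both values positive. By Corollary 1, some Pareto-optimal strategy has both values at least some $c>0$. Under a memoryless strategy, either $C$ is unreachable and the second value is $0$, or $s$ is transient and the first value is $0$. So statement 2 fails for $\varepsilon<c$. ∎

In particular, the claim of [5] holds whenever the graph of $G$ is strongly connected. If every memoryless strategy induces an irreducible chain, it holds even with $\varepsilon=0$. In that case $\bar x$ is the unique stationary distribution under $\pi_x$, so $\pi_x$ itself has value $r\cdot x$.

## 4 Realizability and the Approximate Pareto Curve

In this section all input numbers are rational. A vector $w$ is *realizable* if $\mathit{Val}^\sigma(\boldsymbol r,s)\ge w$ for some strategy $\sigma$. For nonnegative rewards, an *$\varepsilon$-approximate Pareto curve* is a set of strategies that contains, for each strategy $\sigma$, a $\sigma'$ with $\mathit{Val}^\sigma(\boldsymbol r,s)\le(1+\varepsilon)\mathit{Val}^{\sigma'}(\boldsymbol r,s)$. We build one by the grid method of Papadimitriou and Yannakakis [13].

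**Theorem 3.** *The following hold for all MDPs.*

1. *Realizability can be decided, and a two-phase witness computed, in polynomial time.*
2. *For nonnegative rewards, fixed $k$ and $0<\varepsilon\le1$, an $\varepsilon$-approximate Pareto curve can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* 1. By Corollary 1, $w$ is realizable exactly when (L) has a solution with $r_j\cdot x\ge w_j$ for all $j$. This is a linear program in $2|S||A|$ variables, and Lemma 2 turns a solution into a strategy.

2. Compute $M_j=\max_{v\in V}v_j$ by linear programming. Put $\delta=\varepsilon/4$, and let $N=O(\delta^{-1}\log(k/\delta))$ be the least integer with $(1-\delta)^N\le\delta/k$. Apply part 1 to the at most $(N+1)^k$ vectors $w$ with $w_j\in\{M_j(1-\delta)^i:0\le i\le N\}$, and output the witnesses found.

To see that this works, average $k$ points attaining the $M_j$ to get $v^*\in V$ with $v_j^*\ge M_j/k$ for all $j$. For any $v\in V$, the point $v'=(1-\delta)v+\delta v^*$ lies in $V$ and satisfies $\delta M_j/k\le v'_j\le M_j$. Rounding $v'$ down to the grid gives a realizable $w$ with
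$$w\ge(1-\delta)v'\ge(1-\delta)^2v\ge v/(1+\varepsilon).$$
Every value vector lies below some $v\in V$, so the output is as required. ∎

**Concluding remarks.** The memoryless theorem of [5] holds precisely for the MDPs described in Theorem 2. In all MDPs, a single random switch repairs it and removes the approximation error. Our argument uses the lower limit in an essential way, since one frequency vector must bound all $k$ values at once. With upper limits, different objectives may peak along different subsequences [5, Example 2], and we make no claim about that case.
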